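\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\bt}{\tilde\beta}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}
\title{Dimension-Free Convergence of Gibbs Algorithms for Global-Local Shrinkage Priors Under a Gaussian Design: A Threshold at $p=n$}
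\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gibbs samplers based on Hamura's latent normal vector for regression with a global-local shrinkage prior. The design is i.i.d.\ normal, $p/n\to\gamma$, and the data are drawn from the model. The prior is any fixed normal scale mixture satisfying a regularity condition, which holds whenever the tails are no lighter than Laplace tails. First, let the global scale and the error variance be known. For every $\gamma<1$, with probability arbitrarily close to one, the sampler converges in total variation from a warm start at a geometric rate free of the dimension, up to an error exponentially small in $p$. A bounded number of annealing stages then gives a draw of any fixed accuracy in $O(\log p)$ sweeps, with no warm start. For every $\gamma>1$, the sampler needs exponential time for some prior in the class. Second, let both global parameters be unknown and have smooth priors, as in the usual horseshoe model. For $\gamma<1$ and a smooth local prior, any fixed accuracy is reached in a bounded number of sweeps from a warm start, and in $O(\log p)$ sweeps in all.
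\end{abstract}

\section{Introduction}
Global-local shrinkage priors, of which the horseshoe \cite{cps} is the best known, give posteriors that are usually not log-concave and are explored by Gibbs sampling. Geometric ergodicity of horseshoe samplers was proved in \cite{job,bkp} under truncation or moment conditions. For $p\le n$, Hamura \cite{ham} used a latent normal vector $\theta$, given which the local parameters are independent, and obtained geometric ergodicity for an arbitrary local prior. These results concern a fixed dataset. They do not say whether the algorithms remain usable when $n$ and $p$ are large, and \cite{ham} leaves quantitative bounds open.

When $p$ is proportional to $n$, the available guarantees are more restrictive. Montanari and Wu \cite{mw} use an equivalent latent vector (see also \cite{bb}) and sample in polynomial time when its law is log-concave. They verify this when $n/p$ exceeds a constant depending on the prior and the noise level, and they leave unknown hyperparameters for future work. The diffusion sampler of \cite{cyl}, which builds on \cite{mw2}, reaches the threshold of approximate message passing (AMP). It is analyzed for compactly supported priors, with error measured by a smoothed Kullback--Leibler divergence divided by $p$. The spike-and-slab samplers of \cite{kstz} address a different, very sparse regime.

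Our first result is that, for a Gaussian design and data drawn from the model, $p=n$ is the boundary of fast convergence for the class of shrinkage priors as a whole. Suppose that the global parameters are known, that the prior is fixed and mildly regular, and that $p/n\to\gamma<1$. Then the Gibbs sampler based on $\theta$ converges from warm starts at a dimension-free geometric rate, up to an exponentially small error. No relation among $\gamma$, the prior and the noise level is required. Even an exponentially warm start costs only $O(\log p)$ sweeps, which makes initialization cheap. For each $\gamma>1$ the conclusion fails for some prior in the class. Our second result gives dimension-free mixing times, without a geometric rate, for the hierarchical model of \cite{ham} with smooth priors. We are not aware of earlier published results of either kind.

The threshold comes from an inequality for the Fisher information of normal scale mixtures (Proposition \ref{prp:fisher}). To pass from it to a Markov chain, we borrow from the theory of spin glasses. Driving a diffusion by the Thouless--Anderson--Palmer (TAP) equations is due to \cite{ams}. Reweighting such a diffusion, and deducing a weak Poincar\'e inequality from it, were done for the Sherrington--Kirkpatrick model in \cite{dlss1,dlss2}. See \cite{hmrw} for annealing under such inequalities, and \cite{lss,dhmr,hly,oai} for recent results on the whole high-temperature phase of that model, including a spectral gap. Local convexity of TAP free energies was proved in \cite{cel} and, for regression with compactly supported priors, in \cite{cflm}; we follow their method. Our use of a path between two solvable models is related to the area theorem of coding theory \cite{mmu}. The additional point here is that the logarithm of the weight has bounded exponential moments of every order. This yields expansion of small sets, and with it both the geometric rate and the $O(\log p)$ bound.

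Section \ref{sec:known} treats known global parameters, Section \ref{sec:unknown} treats unknown ones, and Section \ref{sec:disc} lists the limitations. All proofs are in the Supplementary Material.

\section{The Case of Known Global Parameters}\label{sec:known}
\subsection{The model and an algorithm}
In the parameterization of Section 3 of \cite{ham}, let
\begin{equation}\label{eq:model}
y\sim \mathrm N_n(X\beta,\sigma^2I),\qquad \beta_k=\tau\lambda_k\bt_k,\qquad \bt_k\sim \mathrm N(0,\sigma^2),\qquad \lambda_k\sim\pi_\lambda,
\end{equation}
independently for $k=1,\dots,p$. The entries of $X$ are independent $\mathrm N(0,1/n)$ variables, $p/n\to\gamma$, and $\pi_\lambda$, $\tau$ and $\sigma$ do not depend on $p$. With this scaling the likelihood does not overwhelm the prior. Probabilities refer to the joint law of all these variables, so $\beta$ is drawn from its prior. We write $W=X^\top X$ and let $Z$ denote an independent standard normal variable. Our only assumption on the prior is the following.
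\begin{itemize}
\item[(R)] $\Pr(\lambda_1\neq0)>0$, and $\Var(\beta_1\mid\beta_1+\sqrt vZ=x)$ is bounded over $x\in\mathbb R$ and $v$ in each compact subset of $(0,\infty)$.
\end{itemize}
By Lemma \ref{lem:reg}, (R) holds if the law of $\beta_1$ dominates a multiple of a Laplace law. This covers the horseshoe, three-parameter beta, Student, generalized double Pareto, normal-gamma and Laplace priors, and spike-and-slab priors with these slabs. It also holds if $\lambda_1^2$ is bounded and has an atom at its positive maximum, which covers normal slabs.

Fix $0<d<(1+\sqrt\gamma)^{-2}$. Then $dW<I$ except on an event of exponentially small probability, on which the algorithms may be defined arbitrarily.

\begin{algo}\label{algo:main}
One sweep consists of two steps.
\begin{itemize}
\item Sample $\theta\sim \mathrm N_p\bigl(\beta+dX^\top(y-X\beta),\ \sigma^2d(I-dW)\bigr)$.
\item For each $k$, sample $(\lambda_k,\bt_k)$ from its prior reweighted by $\exp\{-(\tau\lambda_k\bt_k-\theta_k)^2/(2d\sigma^2)\}$.
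\end{itemize}
\end{algo}

This is Algorithm 3.3 of \cite{ham} with $(\tau,\sigma)$ fixed and the multivariate redraw of $\bt$ omitted. The first step has been rewritten so that it also makes sense for $p>n$. After one eigendecomposition of $W$, a sweep costs $O(p^2)$ operations and $p$ low-dimensional draws. For the horseshoe, Proposition 3.2 of \cite{ham} performs each draw with a bounded rejection constant. Let $P$ be the transition kernel of $(\lambda,\bt)$ and $\mu$ the posterior.

\subsection{Geometric convergence}
\begin{thm}\label{thm:main}
Assume (R) and $0<\gamma<1$. There is $c>0$ with the following property. For every $\ep>0$ there are $K<\infty$ and $\rho<1$ such that, for all large $p$, with probability at least $1-\ep$,
\[
\|\nu P^T-\mu\|_{\TV}\le K\log(eM)\,\rho^T+e^{-cp}
\]
for all $T\ge0$, all $1\le M\le e^{cp}$ and all initial laws $\nu\le M\mu$. The constants do not depend on $n$ or $p$.
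\end{thm}

Taking $M=2$ shows that the autocovariances of all bounded functions of the $p$ coefficients decay at a common dimension-free rate, up to the exponentially small term. The range of $\gamma$ cannot be extended past one.

\begin{thm}\label{thm:slow}
For every $\gamma>1$ and every admissible $d$, there are a Bernoulli law $\pi_\lambda$, a value of $\tau$ and $c>0$ such that (R) holds and, for all large $p$ and all $T\le e^{cp}$,
\[
E\sup_{\nu\le2\mu}\|\nu P^T-\mu\|_{\TV}\ge c .
\]
\end{thm}

The next proposition explains why a single threshold serves the whole class. It needs no assumption on $\pi_\lambda$.

\begin{prp}\label{prp:fisher}
Let $v>0$ and let $\ell_v$ be the log-density of $x=\beta_1+\sqrt vZ$. Then
\[
E[\ell_v''(x)^2]\le\frac{3}{2v}E[\ell_v'(x)^2].
\]
Consequently $E[\{1+w\ell_v''(x)\}^2]\le1$ for $0\le w\le v$.
\end{prp}

For $w=v$, the last inequality says that $E[\Var(\beta_1\mid x)^2]\le v^2$. Under strong shrinkage the posterior variance can be far larger than $v$ for some $x$, which is what defeats arguments based on log-concavity. In mean square it never exceeds its value under a flat prior.

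\subsection{An initialization}
Let $\gamma<1$, fix $D>(1-\sqrt\gamma)^{-2}$, and put $\Sigma_t=|t|DI+(1-|t|)W^{-1}$ for $-1\le t\le0$. We add noise to the least squares estimator until its errors are independent, and then remove the noise in $N$ stages.

\begin{algo}\label{algo:init}
Let $N$ and $T$ be positive integers.
\begin{itemize}
\item Set $z_0=W^{-1}X^\top y$. For $i=1,\dots,N$, sample $z_{-i/N}\sim\mathrm N_p(z_{-(i-1)/N},\sigma^2(DI-W^{-1})/N)$.
\item Sample $(\lambda,\bt)$ as in the second step of Algorithm \ref{algo:main}, with $(z_{-1},D)$ in place of $(\theta,d)$.
\item For $t=-(N-1)/N,\dots,0$, run $T$ sweeps of Algorithm \ref{algo:main}, with $\Sigma_t^{-1}(z_t-\beta)$ and $\Sigma_t^{-1}$ in place of $X^\top(y-X\beta)$ and $W$.
\end{itemize}
\end{algo}

\begin{thm}\label{thm:init}
Assume (R) and $0<\gamma<1$. There are $N_0$ and $c>0$ such that, for every $N\ge N_0$ and $\ep>0$, there are $K<\infty$ and $\rho<1$ for which the following holds for all large $p$. With probability at least $1-\ep$ over the data and the added noise, the law of the output of Algorithm \ref{algo:init} is within $Kp\rho^T+e^{-cp}$ of $\mu$ in total variation, for every $T$.
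\end{thm}

\section{The Case of Unknown Global Parameters}\label{sec:unknown}
\subsection{The model and an algorithm}
We now add to \eqref{eq:model} independent priors $\tau\sim\pi_\tau$ and $\sigma^2\sim\mathrm{IG}(a',b')$, and draw the data from this hierarchical model. We assume the following.
\begin{itemize}
\item[(S)] $\pi_\tau$ is a positive continuous probability density on $(0,\infty)$, $\pi_\lambda$ is symmetric, and $\log|\lambda_1|$ has an absolutely continuous density with finite Fisher information.
\end{itemize}
The horseshoe with an untruncated half-Cauchy prior on $\tau$ satisfies (R) and (S).

\begin{algo}\label{algo:full}
One sweep consists of four steps, all conditional on the data.
\begin{itemize}
\item Sample $(\lambda,\bt)\sim p(\lambda,\bt\mid\theta,\sigma,\tau)$.
\item Sample $\tau\sim p(\tau\mid\lambda,\bt)$.
\item Put $\tilde\lambda=\tau\lambda$, sample $\tau$ from the density proportional to $\pi_\tau(\tau)\prod_k\tau^{-1}\pi_\lambda(\tilde\lambda_k/\tau)$, and reset $\lambda=\tilde\lambda/\tau$.
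\item Sample $(\sigma,\bt,\theta)\sim p(\sigma,\bt,\theta\mid\tau,\lambda)$.
\end{itemize}
\end{algo}

This is Algorithm 3.3 of \cite{ham}, where the conditional laws are given, with the global update of Algorithm 2.1 of \cite{ham} inserted as the third step. That step plays the role of the working parameter recommended there. Let $\bar P$ be the kernel and $\bar\mu$ the joint posterior.

To initialize, let $\hat\sigma^2=\|y-Xz_0\|^2/(n-p)$, $\varphi(x)=E\exp(-x^2\lambda_1^2/2)$ and
\[
\hat\tau=\varphi^{-1}\Bigl(\frac1p\sum_{k=1}^p\exp\{(W^{-1})_{kk}/2\}\cos(z_{0,k}/\hat\sigma)\Bigr),
\]
with $\hat\tau=1$ if this is undefined. Draw $(\log\tau,\log\sigma)$ uniformly from the square of side $p^{-1/2}$ centered at $(\log\hat\tau,\log\hat\sigma)$. With these values, run Algorithm \ref{algo:init} with $N$ stages of $\lceil K\log p\rceil$ sweeps, and then draw $\theta$. Let $\nu_{N,K}$ be the resulting law given the data.

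\subsection{Convergence}
\begin{thm}\label{thm:full}
Assume (R), (S) and $0<\gamma<1$, and let $\ep>0$.
\begin{itemize}
\item[\rm(i)] For every $M\ge1$ there is $T$ such that $\limsup_{p\to\infty}E\sup_{\nu\le M\bar\mu}\|\nu\bar P^T-\bar\mu\|_{\TV}\le\ep$.
\item[\rm(ii)] There are $N$, $K$ and $T$ such that $\limsup_{p\to\infty}E\|\nu_{N,K}\bar P^T-\bar\mu\|_{\TV}\le\ep$.
\end{itemize}
\end{thm}

\section{Discussion}\label{sec:disc}
The restriction $p\le n$ enters \cite{ham} because $X^\top X$ is inverted. The inversion can be avoided, but Theorems \ref{thm:main} and \ref{thm:slow} show that the restriction has a statistical meaning. Apart from the boundary case $\gamma=1$, which we do not treat, it describes exactly when Algorithm \ref{algo:main} is fast for all regular shrinkage priors. Particular priors may still behave well when $p>n$.

The proofs use the Gaussian design and the correctness of the model. The constants depend on the prior, so a global scale tending to zero with $p$ is not covered. Because of the term $e^{-cp}$, Theorem \ref{thm:main} does not bound the spectral gap and says nothing about arbitrary starting points. We have not proved a geometric rate when the global parameters are unknown.

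\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Section \ref{s:scalar} contains the one-dimensional results. Section \ref{s:tap} places the posterior on a path between two product models and solves the TAP equations along it. Section \ref{s:heat} shows that the TAP free energy nearly solves the equation satisfied by the log marginal likelihood. Section \ref{s:comp} deduces that the posterior is comparable to a law satisfying a logarithmic Sobolev inequality. The theorems are proved in Sections \ref{s:main}--\ref{s:full}.

Until Section \ref{s:full} we take $\sigma=1$, by scaling. In exact formulas $\gamma$ stands for $p/n$. Constants $c,C>0$ may change from line to line and do not depend on $p$ or $\ep$, whereas $K$ may depend on $\ep$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-cp}$. Matrix norms are operator norms, and scalar functions act on vectors coordinatewise. When $\gamma<1$, fix $d<d_1<(1+\sqrt\gamma)^{-2}$ and $(1-\sqrt\gamma)^{-2}<d_2<D$. Then $d_1I<W^{-1}<d_2I$ w.o.p., and objects that require these bounds are considered only on this event.

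\section{One-Dimensional Results}\label{s:scalar}
Let $\kappa=1/(v+\tau^2\lambda_1^2)$, $k(x)=E[\kappa\mid x]$ and $h(x)=\Var(\kappa\mid x)$. Differentiation gives
\[
\ell_v'=-xk,\qquad k'=-xh,\qquad \ell_v''=x^2h-k,\qquad \Var(\beta_1\mid x)=v+v^2\ell_v'' .
\]

\begin{proof}[Proof of Proposition \ref{prp:fisher}]
By scaling take $v=1$. Then $0<\kappa\le1$, so $h\le k(1-k)$. Put $f=e^{\ell_1}$ and recall that $E[x^2k^2]=E[\ell_1'^2]\le1$. Since $f$ decreases in $|x|$, we have $xf(x)\to0$ as $|x|\to\infty$. Integrating $(xk^2f)'=(k^2-2x^2kh-x^2k^3)f$ gives
\[
E[\ell_1''^2]=E[x^2k^3+x^4h^2].
\]
For $g(k)=k^2(1-k)/2$ we have
\[
kg(k)+hg'(k)-h^2=\{k(1-k)-h\}(h+k^2/2)\ge0 .
\]
Hence $(x^3g(k)f)'=\{3x^2g-x^4(kg+hg')\}f\le(3x^2g-x^4h^2)f$. The left side has a nonnegative integral over every symmetric interval, so $E[x^4h^2]\le3E[x^2g(k)]$. Therefore
\[
E[\ell_1''^2]\le E[x^2k^2(3-k)/2]\le\tfrac32E[\ell_1'^2].
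\]
Finally $E\ell_v''=-E[\ell_v'^2]$, so $E[(1+w\ell_v'')^2]\le1-w\{2-3w/(2v)\}E[\ell_v'^2]\le1$.
\end{proof}

\begin{lem}\label{lem:reg}
\rm(i) \it Condition (R) holds if the law of $\beta_1$ dominates a multiple of a Laplace law, or if $\lambda_1^2$ is bounded and has an atom at its positive maximum.

\rm(ii) \it Under (R), for $v$ in a compact subset of $(0,\infty)$ and $0\le w\le v$,
\[
c\le1+w\ell_v''\le C,\qquad |\ell_v^{(j+1)}|\le C_j,\qquad |\partial_v\ell_v^{(j)}|\le C_j(1+|\ell_v'|)\qquad(j\ge1).
\]
Moreover, $1+|\ell_v'|$ is comparable to $1+|\ell_1'|$, and $\ell_1'(\beta_1)$ is sub-Gaussian.
\end{lem}

\begin{proof}
(i) Let $\kappa_0$ be the essential infimum of $\kappa$, and let $\phi(s)=-\log E[\kappa^{1/2}e^{-(\kappa-\kappa_0)s}]$. This function is concave and nondecreasing. In both cases $\phi(s)-\phi(0)\le C(1+\sqrt s)$, so $\phi'(s)\le C/\sqrt s$ for $s\ge1$. For $s=x^2/2\ge4$ it follows that
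\[
E[e^{\sqrt s(\kappa-\kappa_0)}\mid x]=e^{\phi(s)-\phi(s-\sqrt s)}\le C .
\]
Thus $x^2h$ is bounded, locally uniformly in $v$.

(ii) Since $k$ decreases in $|x|$, we have $1+w\ell_v''\ge1-vk(0)>0$. The laws of $\beta_1$ given $x$ form an exponential family with bounded variance. They are therefore uniformly sub-Gaussian about their means, which bounds their cumulants $v^j\ell_v^{(j)}$ for $j\ge3$. The bound on $\partial_v\ell_v^{(j)}$ follows from $2\partial_v\ell_v=\ell_v''+\ell_v'^2$, and comparability follows from Gronwall's inequality. Finally, $\ell_1'(\beta_1+Z)=-E[Z\mid\beta_1+Z]$ is sub-Gaussian and $\ell_1'$ is Lipschitz.
\end{proof}

\section{A Path and Its TAP Equations}\label{s:tap}
In Sections \ref{s:tap}--\ref{s:main} we assume (R) and $\gamma<1$. For $-1\le t\le1$ let
\[
b=1-|t|,\qquad a=\begin{cases}|t|D,&t\le0,\\ t\cdot d,&t\ge0,\end{cases}\qquad \Sigma_t=aI+bW^{-1},\qquad\Gamma_t=-\partial_t\Sigma_t .
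\]
Then $cI\le\Gamma_t\le CI$. Let $z_t-\beta$ be a centered Gaussian process, independent of $(\lambda,\bt)$ given $X$, with covariance $\Sigma_t$ and with independent increments as $t$ decreases. For $t\le0$ this is the process in Algorithm \ref{algo:init}, and $z_1$ is the latent vector $\theta$. For each fixed $t$ we may write, in law,
\begin{equation}\label{eq:rep}
z_t=u+\sqrt b\,W^{-1}X^\top h_0,
\end{equation}
where $X$, $h_0\sim\mathrm N_n(0,I)$ and $u$ are independent and the $u_k$ are independent copies of $\beta_1+\sqrt aZ$.

We give points $q=(X,z,t)$ the metric $\|X-X'\|+\|z-z'\|/\sqrt p+|t-t'|$, and put $q_t=(X,z_t,t)$. For $r\in\mathbb R^p$ and $\omega>0$ define
\[
w=b\omega,\qquad \xi=\ell_{a+w}'(r),\qquad L=\diag\ell_{a+w}''(r),\qquad V=I+wL .
\]
The TAP equations for $(r,\omega)$ are
\begin{equation}\label{eq:tap}
r+b(\omega I-W^{-1})\xi=z,\qquad \omega(1-\tr V/n)=1 .
\end{equation}

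\begin{prp}\label{prp:tap}
There are an open set $\Nc$ and a continuous solution $(r,\omega)$ of \eqref{eq:tap} on $\Nc$, smooth on each of $\{t\le0\}$ and $\{t\ge0\}$, with the following properties.
\begin{itemize}
\item[\rm(i)] On $\Nc$ we have $d_1I\le W^{-1}\le d_2I$, $1/2\le\omega\le2/(1-\gamma)$, $\|\xi\|\le C\sqrt p$, $\tr V^2\le(1-c)n$ and $\omega W+V^{-1}-I\ge cI$.
\item[\rm(ii)] The differential is $(\dd r,\sqrt p\,\dd\omega)=A\{\dd z+b\,\dd(W^{-1})\xi\}+\sqrt pA'\dd t$, where $\|A\|,\|A'\|\le C$.
\item[\rm(iii)] For some $\delta>0$, w.o.p.\ $\dist(q_t,\Nc^c)\ge2\delta$ for all $t\in[-1,1]$.
\end{itemize}
\end{prp}

\begin{proof}
We work inside the set where $d_1I<W^{-1}<d_2I$ and $\|\ell_1'(z)\|<C_0\sqrt p$. If $C_0$ is large, then by Lemma \ref{lem:reg} this set contains a ball of constant radius about $q_t$ w.o.p.

\emph{Step 1: small $b$.} Let $b<2b_0$, where $b_0$ is a small constant. Then $a$ is bounded below, and
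\[
(r,\omega)\mapsto\bigl(z-b(\omega I-W^{-1})\xi,\ (1-\tr V/n)^{-1}\bigr)
\]
is a contraction of $\{\|r-z\|\le\sqrt p\}\times[1/2,2/(1-\gamma)]$ with constant $Cb$, in the norm $\|r\|/\sqrt p+|\omega|$. Its fixed point satisfies (i) and (ii). Any solution of \eqref{eq:tap} with $\omega$ in this interval obeys $\|r-z\|\le Cb(\sqrt p+\|r-z\|)$, so it equals the fixed point.

\emph{Step 2: a variational form.} In Steps 2--4 let $b\ge b_0/2$. Let $\Xi^*(\cdot,s)$ be the convex conjugate of $h\mapsto\log E\exp(hu_1-su_1^2/2)$, and set
\[
\Fc(m,s)=\frac{\|X(m-z)\|^2}{2b}+\sum_k\Bigl\{\Xi^*(m_k,s)-\frac{sm_k^2}2\Bigr\}+\frac n2(bs-\log s).
\]
Put $s=1/w$ and $m=r+w\xi$. By Lemma \ref{lem:reg}, $r\mapsto m$ is bi-Lipschitz. The tilted law of $u_1$ with $h=sr_k$ has mean $m_k$ and variance $wV_k$. Write its third and fourth cumulants as $w^{3/2}S_k$ and $w^2U_k$, so that $S_k=w^{3/2}\ell'''_{a+w}(r_k)$ and $U_k=w^2\ell''''_{a+w}(r_k)$. Then
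\[
\nabla_m\Fc=W(m-z)/b-\xi,\qquad 2\partial_s\Fc=w\tr V+n(b-w),
\]
so the critical points of $\Fc$ are the solutions of \eqref{eq:tap}. The second derivative of $\Fc$ in the direction $(\sqrt w\,x,2s\varsigma)$ is
\begin{equation}\label{eq:hess}
\mathcal H=\omega\|Xx\|^2-\|x\|^2+\sum_k\frac{(x_k+\varsigma S_k)^2}{V_k}+\varsigma^2\Bigl\{2n-\sum_k(U_k+2V_k^2)\Bigr\}.
\end{equation}

\emph{Step 3: an approximate critical point.} Consider the map $w\mapsto b+\gamma wE[1+w\ell_{a+w}'']$ of $[b,b/(1-\gamma)]$ into itself, where $\ell_v$ is evaluated at $\beta_1+\sqrt vZ$. By the heat-flow identity $\partial_vE[\ell_v'^2]=-E[\ell_v''^2]$, its derivative is $\gamma E[(1+w\ell''_{a+w})^2]$. This lies in $[0,\gamma]$ by Proposition \ref{prp:fisher}. So the iterates $w_j$ from $w_0=b/(1-\gamma)$ satisfy $|w_j-w_*|\le C\gamma^j$, and the fixed point $w_*$ is Lipschitz in $t$.

For $j\ge0$ let $\eta_j(x)=x+w_j\ell_{a+w_j}'(x)$. For $j<0$ let $\eta_j(x)=x$ and $w_j=w_0$. Put $\gamma_j=\gamma E\eta_j'(u_1+\sqrt{w_j}Z)$. The AMP recursion is
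\begin{equation}\label{eq:amp}
m^j=\eta_j(r^j),\qquad r^{j+1}=m^j+W(z-m^j)+\gamma_j(r^j-m^{j-1}).
\end{equation}
For a constant $J$, let $m^\circ(q)$ be the value of $m^J$ obtained from $r^0=m^{-1}=z$.

We analyze it under \eqref{eq:rep} by the conditioning method of \cite{bol,bm}. Suppose that we reveal alternately $X\mathsf a_i$ and $X^\top\mathsf b_i$, a bounded number of times, where each unit vector is determined by the past and orthogonal to its predecessors. The new part of each product is normal on the orthogonal complement of the directions already used. Complete it by independent normal variables in those directions. This gives independent standard normal vectors $h_i\in\mathbb R^n$ and $g_i\in\mathbb R^p$, and an independent copy $\tilde X$ of $X$, such that
\begin{equation}\label{eq:cond}
X\approx H+\tilde H^\top+\Pi'\tilde X\Pi,\qquad H=n^{-1/2}\sum_{i\ge1}h_i\mathsf a_i^\top,\qquad \tilde H=n^{-1/2}\sum_{i\ge1}g_i\mathsf b_i^\top .
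\end{equation}
Here $\Pi$ and $\Pi'$ project onto the orthogonal complements of the $\mathsf a_i$ and of the $\mathsf b_i$. The sign $\approx$ means that the error is w.o.p.\ below any prescribed multiple of the natural scale, which is $1$ for matrices, $\sqrt p$ for vectors and $p$ for inner products. In \eqref{eq:cond} the error consists of a bounded number of normal variables divided by $\sqrt n$.

Start at time $-J'$ with $\zeta^{-J'}=\sqrt{w_0}\,g_0$, where $g_0$ is a further standard normal vector. For $-J'\le j\le J$ set
\[
r^j=u+\zeta^j,\quad m^j=\eta_j(r^j),\quad e^j=m^j-u,\quad \psi^j=\sqrt b\,h_0-He^j,\quad \zeta^{j+1}=\tilde H\psi^j .
\]
The $\mathsf a_i$ and $\mathsf b_i$ are obtained from the $e^j$ and $\psi^j$ by the Gram--Schmidt process, so the definition is not circular.

Every coordinate average used below is an average of a continuous function of $u_k$ and of bounded linear combinations of the $g_{i,k}$. By Lemma \ref{lem:reg}, these functions have the subexponential envelope $C(1+\ell_1'(u_k)^2+\sum_ig_{i,k}^2)$. Bernstein's inequality and a finite bracketing give a law of large numbers w.o.p., uniformly in the coefficients. The same applies to the $h_i$. By induction $\|\psi^j\|^2\approx nw_{j+1}$, and the coordinates of the $\zeta^j$ behave as jointly normal variables with variances $w_j$, independent of $u_k$. Stein's lemma then gives, for $j>-J'$,
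\[
Xe^j\approx He^j+\gamma_j\psi^{j-1},\qquad X^\top\psi^j\approx\zeta^{j+1}-e^j=r^{j+1}-m^j .
\]
The second relation also holds for $j=-J'$. So these vectors satisfy \eqref{eq:amp} up to $\approx$ for $j>-J'$.

Let $\Delta_j=\|\zeta^{j+1}-\zeta^j\|/\sqrt p$. Up to a negligible error, $\Delta_j=\|e^j-e^{j-1}\|/\sqrt n$. Thus $\Delta_j=\sqrt\gamma\Delta_{j-1}$ for $j<0$. For centered jointly normal $Y,Y'$ with equal variances, the Hermite expansion gives $E\{f(Y)-f(Y')\}^2\le E[f'(Y)^2]E(Y-Y')^2$. Together with Proposition \ref{prp:fisher}, this gives $\Delta_j\le\sqrt\gamma\Delta_{j-1}+C\gamma^j$ for $j\ge1$, and hence $\Delta_j\le C\gamma^{j/2}$.

By \eqref{eq:amp} at $j=-1$ and the bound $W\ge cI$, both $r^0$ and $m^{-1}$ are within $C\gamma^{J'/2}\sqrt p$ of $z$. Hence $\|m^\circ-m^J\|\le C^J\gamma^{J'/2}\sqrt p$. Now use \eqref{eq:amp} at $j=J$, the bound $|(1-\gamma_J)w_*-b|\le C\gamma^J$ and the law of large numbers. For $J'$ large in terms of $J$, they show that w.o.p.
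\begin{equation}\label{eq:grad}
\|\nabla\Fc(m^\circ,1/w_*)\|\le C\gamma^{J/2}\sqrt p\quad\text{in the coordinates }(m,\sqrt p\,s).
\end{equation}

\emph{Step 4: the Hessian.} We show that there are $c,\delta_0>0$ such that, for all large $J$, w.o.p.\ $\mathcal H\ge cp$ whenever $\|x\|^2+n\varsigma^2=n$. The bound will hold at all $(m,s)$ and times $t'$ with $\|m-m^J\|/\sqrt p+|s-1/w_*|+|t'-t|\le4\delta_0$. In this step $\approx$ also allows errors that vanish as $J\to\infty$ and $\delta_0\to0$.

Divide $u$ and $z$ by $\sqrt{w_*}$, so that $w_*=1$, and write $\ell=\ell_{a+1}$. Put $\zeta=\zeta^J$, $\psi=\psi^{J-1}$, $e=e^{J-1}$ and $\xi=\ell'(u+\zeta)$. Then $\zeta\approx e-\xi$. Below, expectations refer to the scalar model $r=u_1+Z$, with $V=1+\ell''(r)$, $S=\ell'''(r)$, $U=\ell''''(r)$, $\xi=\ell'(r)$ and $e=Z+\xi$. We have $b=1-\gamma EV$ and $\omega\approx1/b$. Also $E[e\mid r]=0$ and $E[e^2\mid r]=V$, and integration by parts gives
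\begin{equation}\label{eq:ibp}
E[S\xi]=-EU,\qquad E[V\xi^2]=EU+EV-EV^2 .
\end{equation}
By Lemma \ref{lem:reg}, the arrays $(V_k,S_k,U_k)$ in \eqref{eq:hess} are bounded, and they are $\approx$ their values at $u+\zeta$ throughout the neighborhood.

Write $\|Xx\|^2/b=\max_\phi(2\phi^\top Xx-b\|\phi\|^2)$, restrict to $\|\phi\|\le C\sqrt n$, insert \eqref{eq:cond}, and condition on everything except $\tilde X$. Gordon's min-max inequality \cite[Theorem 3(i)]{toh} needs no convexity. It allows us to replace $\phi^\top\Pi'\tilde X\Pi x$ by $(\|\Pi x\|h^\top\Pi'\phi+\|\Pi'\phi\|g^\top\Pi x)/\sqrt n$, with new standard normal vectors $h$ and $g$, at the cost of a factor two in the probability that the min-max falls below a given level. Thus $\phi^\top Xx$ may be replaced by $\phi^\top\hat h+x^\top\hat g$, where
\[
\hat h=Hx+\|\Pi x\|h/\sqrt n,\qquad \hat g=\tilde H\phi+\|\Pi'\phi\|g/\sqrt n .
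\]

Since $\|e\|^2\approx n(1-b)$, we can define $\alpha_1=-e^\top x/n$ and $\alpha_2\ge0$ by $\|x\|^2=n(\alpha_1^2+\alpha_2^2)$. We have $\|\hat h\|^2\approx\|x\|^2$, $\psi^\top\hat h\approx n\alpha_1$ and $\|\psi\|^2\approx n$. Choose
\[
\phi=\hat h-(\alpha_1+\varsigma)\psi .
\]
Then $\phi^\top\psi\approx-n\varsigma$, $\|\phi\|^2\approx n(\alpha_2^2+\varsigma^2)$ and $\phi^\top\hat h\approx n(\alpha_2^2-\varsigma\alpha_1)$. Hence $\hat g\approx-\varsigma\zeta+\alpha_2g'$, where $g'$ is a combination of $g$ and the $g_i$ with a unit coefficient vector orthogonal to that of $\zeta$. With $\Upsilon=\alpha_1e+\alpha_2g'+\varsigma\xi$, we get
\[
2\phi^\top\hat h+2x^\top\hat g-b\|\phi\|^2-\|x\|^2\approx n\{(1-b)\alpha_2^2+\alpha_1^2-b\varsigma^2\}+2x^\top\Upsilon .
\]
Complete the square:
\[
2x_k\Upsilon_k+\frac{(x_k+\varsigma S_k)^2}{V_k}=\frac{(x_k+\varsigma S_k+V_k\Upsilon_k)^2}{V_k}-V_k\Upsilon_k^2-2\varsigma S_k\Upsilon_k .
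\]
The empirical laws of the $\Upsilon_k^2$ are uniformly integrable, uniformly in $J$. Therefore the averages of $V_k\Upsilon_k^2$ and $S_k\Upsilon_k$ are close to $\alpha_1^2EV^2+\alpha_2^2EV+\varsigma^2E[V\xi^2]$ and $\varsigma E[S\xi]$, respectively. By \eqref{eq:ibp} all terms in $EU$ and $EV$ cancel. The lower bound for $\mathcal H$ becomes, up to $\approx$,
\[
(n-pEV^2)(\alpha_1^2+\varsigma^2)+\sum_k\frac{(x_k+\varsigma S_k+V_k\Upsilon_k)^2}{V_k}.
\]
By Proposition \ref{prp:fisher}, $EV^2\le1$. So the first term is at least $(n-p)(\alpha_1^2+\varsigma^2)$, and up to $\approx$,
\[
\|x+\varsigma S+V\Upsilon\|\ge\alpha_2(\sqrt n-\sqrt p)-C(|\alpha_1|+|\varsigma|)\sqrt p .
\]
Since $\alpha_1^2+\alpha_2^2+\varsigma^2=1$, the claim follows. The inequality $EV^2\le1$ also gives $\tr V^2\le(1-c)n$ on the neighborhood.

\emph{Step 5: conclusion.} All constants above are uniform in $t$. Decrease $\delta_0$ so that $\omega\in[1/2,2/(1-\gamma)]$ on the neighborhood. Let $\Nc$ be the interior of the set of $q$ that satisfy our initial bounds and, if $b\ge b_0$, the following conditions in the coordinates $(m,\sqrt p\,s)$. On the ball of radius $\delta_0\sqrt p$ about $(m^\circ(q),\sqrt p/w_*)$, the function $\Fc$ is $c$-strongly convex and $\tr V^2\le(1-c)n$. At the center, the gradient has norm at most $c\delta_0\sqrt p/4$.

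The ball then contains a unique critical point, which lies in its interior. The implicit function theorem gives smoothness and (ii), and \eqref{eq:hess} with $\varsigma=0$ gives the last bound in (i). By Step 1, the two solutions agree where both are defined.

Choose $J$ so that \eqref{eq:grad} is at most $c\delta_0\sqrt p/8$. The center and the gradient at the center, divided by $\sqrt p$, are Lipschitz in $q$. The Hessian is Lipschitz in $X$ and does not involve $z$. Hence, for each $t$, w.o.p.\ $\Nc$ contains the ball of a fixed radius $3\delta$ about $q_t$. On a time interval of fixed length $\iota$, the path $z_t$ moves by at most $C\sqrt{\iota p}$ w.o.p. A finite grid of times now gives (iii).
\end{proof}

\section{The Error in the Heat Equation}\label{s:heat}
Let $F(t,\cdot)$ be the log-density of $z_t$ given $X$. It satisfies
\begin{equation}\label{eq:hj}
\partial_tF+\tfrac12\tr(\Gamma_t\nabla^2F)+\tfrac12\nabla F^\top\Gamma_t\nabla F=0 .
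\end{equation}
On $\Nc$ define
\[
\hat F=\sum_k\ell_{a+b\omega}(r_k)+\xi^\top(z-r)-\frac b2\xi^\top(\omega I-W^{-1})\xi-\frac n{2\omega}-\frac{n-p}2\log\omega+\text{const}.
\]
When $b=0$ we have $r=z$ and $\omega=1/(1-\gamma)$. So one choice of the constant gives
\begin{equation}\label{eq:ends}
\hat F=F\quad\text{at both }t=-1\text{ and }t=1 .
\end{equation}
Let $R(q)$ be the left side of \eqref{eq:hj} with $\hat F$ in place of $F$, and let $\Nc^\circ=\{q:\dist(q,\Nc^c)>\delta\}$.

\begin{prp}\label{prp:res}
For every $j\ge1$ there are constants $C_j,\delta_j>0$ and an open set $\Nc_j\subset\Nc^\circ$ such that w.o.p.\ $\dist(q_t,\Nc_j^c)\ge\delta_j$ for all $t$, and
\[
E\bigl[1(q_t\in\Nc_j)\exp(j|R(q_t)|)\bigr]\le C_j\qquad\text{for each }t\ne0 .
\]
\end{prp}

\begin{proof}
\emph{Step 1: reduction to traces.} By \eqref{eq:tap} and $2\partial_v\ell_v=\ell_v''+\ell_v'^2$, the expression defining $\hat F$ is stationary in $r$, $\xi$ and $\omega$, regarded as free variables. Writing dots for derivatives in $t$, we obtain
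\[
\nabla\hat F=\xi,\qquad 2\partial_t\hat F=\dot a(\tr L+\|\xi\|^2)+\dot b(\omega\tr L+\xi^\top W^{-1}\xi).
\]
Therefore $2R=\dot a(\tr L-\tr\nabla\xi)+\dot b\{\omega\tr L-\tr(W^{-1}\nabla\xi)\}$.

Put $G=(\omega W+V^{-1}-I)^{-1}$ and $\Lambda=LV^{-1}$. Differentiating the first equation in \eqref{eq:tap} at fixed $\omega$ gives the Jacobian $\Lambda+w\Lambda G\Lambda=\omega\Lambda GW$ for $\xi$. This differs from $\nabla\xi$ by a matrix of rank at most one, and both are bounded by Proposition \ref{prp:tap}. Since $\Lambda+wV\Lambda^2=L=V\Lambda$,
\begin{equation}\label{eq:Rtr}
|R|\le C\bigl\{1+|\tr(G-V)\Lambda|+|\tr(G-V)\Lambda^2|\bigr\}.
\end{equation}

Let $\varrho=\omega\{1-\omega\tr(WG)/n\}$. For a diagonal matrix $Y$ put
\[
R_Y=\tr(WGY)-(\varrho/\omega)\tr(GY),
\]
and let $\Rc$ be the maximum of $|R_Y|$ over $Y\in\{I,V,V^2,V\Lambda,V\Lambda^2\}$. From $\omega WG=I-(V^{-1}-I)G$ and \eqref{eq:tap},
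\[
\omega R_{VY}=\tr(V-G)Y-(\varrho-1)\tr(GVY),\qquad \omega R_I=n(1-\varrho)+\varrho\tr(V-G).
\]
The choice $Y=I$ gives $(\varrho-1)\{n-\varrho\tr(GV)\}=O(\Rc)$. The choice $Y=V$ gives $\tr(GV)=\tr V^2+O(p|\varrho-1|+\Rc)$. As $\tr V^2\le(1-c)n$,
\begin{equation}\label{eq:dich}
|\varrho-1|\le C|\varrho-1|^2+C\Rc/p .
\end{equation}
So there is $c_1>0$ such that $|\varrho-1|\le c_1$ implies $|\varrho-1|\le C\Rc/p$. In that case \eqref{eq:Rtr} gives $|R|\le C(1+\Rc)$.

\emph{Step 2: integration by parts.} Fix $t$ and one of the five matrices $Y$. Use \eqref{eq:rep}, condition on $u$ and on $h_0$ with $\|h_0\|\le2\sqrt n$, and regard everything as a function of $X$. Let $B=GY$. We claim that on $\Nc$
\begin{equation}\label{eq:div}
\sum_{i,l}\Bigl\{X_{il}(XB)_{il}-\frac1n\frac{\partial(XB)_{il}}{\partial X_{il}}\Bigr\}=R_Y+O(1).
\end{equation}
At fixed $(r,\omega)$, the sum of the derivatives is $n\tr B-\omega\tr(WG)\tr B-\omega\tr(GWB)$. It remains to show that the dependence through $(r,\omega)$ adds only $O(p)$.

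The dependence through $\omega$ contributes the trace of a rank-one map of norm $O(\sqrt p)$. By Proposition \ref{prp:tap}(ii) and \eqref{eq:rep}, $\dd r$ is a sum of a bounded number of terms $A\,\dd X^\top\alpha$ and $A\,\dd X\alpha$, with $\|A\|\le C$ and $\|\alpha\|\le C\sqrt p$. The resulting change in $XB$ is a sum of terms $A_1\diag(\dd r)A_2$ with bounded $A_1$ and $A_2$. As linear maps of $\dd X$, the two kinds of terms have traces
\[
\sum_k(A_1^\top\alpha)_k(AA_2^\top)_{kk}\qquad\text{and}\qquad\sum_k(AA_1)_{kk}(A_2\alpha)_k .
\]
Both are $O(p)$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:div}.

By Proposition \ref{prp:tap} and Lemma \ref{lem:reg}, $R_Y/p$ and $\varrho$ are locally $C$-Lipschitz on $\Nc$. So the derivative of $R_Y$ in the direction $XB$ is $O(p)$. Let $\chi=\min\{1,\dist(q,\Nc^c)/\delta\}$, which is $C$-Lipschitz in $X$. For $s\ge1$ and $\eta>0$ let $f(x)=\exp\{s\min(x,\eta p)\}$. Gaussian integration by parts for the Lipschitz vector field $\chi f(R_Y)XB$, averaged over $(u,h_0)$ with $\|h_0\|\le2\sqrt n$, gives
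\[
E[\chi R_Yf(R_Y)]\le CsE[\chi f(R_Y)]+Ce^{s\eta p}\Pr(\chi<1).
\]
For $\eta\le c/s$ the last term is bounded, by Proposition \ref{prp:tap}(iii). Since $xf(x)\ge(Cs+1)f(x)-C_s$ for all $x$, we get $E[\chi f(R_Y)]\le C_s$. The event $\|h_0\|>2\sqrt n$ adds only a bounded amount. The same argument applies to $-R_Y$, so
\begin{equation}\label{eq:mgf}
E\bigl[\chi\exp\{s\min(\Rc,\eta p)\}\bigr]\le C_s .
\end{equation}

\emph{Step 3: conclusion.} Take $s=Cj$. Choose $\eta\le c/s$ so small that, by \eqref{eq:dich}, $\Rc<\eta p$ excludes $|\varrho-1|\in[c_1/2,c_1]$. Let
\[
\Nc_j=\{q\in\Nc^\circ:\Rc<\eta p,\ |\varrho-1|<c_1\}.
\]
The moment bound follows from Step 1 and \eqref{eq:mgf}. By \eqref{eq:mgf} and a finite grid of times, w.o.p.\ $\Rc(q_t)<\eta p/2$ for all $t$. At $t=-1$ we have $V=I$ and $\varrho=1$. By continuity, $|\varrho(q_t)-1|<c_1/2$ for all $t$. The local Lipschitz bounds now give $\delta_j$.
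\end{proof}

\section{Comparison With a Lipschitz Diffusion}\label{s:comp}
Given $(X,\beta)$, the process $z_t$ has drift $-\Gamma_t\Sigma_t^{-1}(z_t-\beta)$. By Tweedie's formula and the innovation theorem \cite[Chapter 7]{lip}, given $X$ it solves
\[
\dd z_t=\Gamma_t\nabla F(t,z_t)\,\dd t+\Gamma_t^{1/2}\dd B_t
\]
for a standard Brownian motion $B$.

For fixed $X$, the map $\xi$ is $C$-Lipschitz in $(z,\sqrt p\,t)$ on $\Nc^\circ$. For points at distance less than $\delta$ this follows from Proposition \ref{prp:tap}(ii), and for other points it follows from $\|\xi\|\le C\sqrt p$. By Kirszbraun's theorem, $\xi$ has a globally $C$-Lipschitz extension $\bar\xi$. This constant does not depend on $j$.

Fix $s\in[-1,0]$ and condition on $\Dc=(X,z_s)$. Let $\Pb$ be the law of $(z_t)_{s\le t\le1}$, and let $\Qb$ be the law obtained on replacing $\nabla F$ by $\bar\xi$. By Gronwall's inequality, under $\Qb$ the path is a $C$-Lipschitz function of $B$, from the Cameron--Martin norm to the supremum norm. So, by Gross's inequality on Wiener space \cite{gro}, the law of $\theta=z_1$ satisfies
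\begin{equation}\label{eq:lsi}
\mathrm{Ent}_{\Qb}f(\theta)^2\le CE_{\Qb}\|\nabla f(\theta)\|^2 .
\end{equation}

\begin{lem}\label{lem:comp}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. For every $\ep>0$ there is $K$ such that, for all large $p$, with probability at least $1-\ep$ over $\Dc$, every $f(\theta)$ with values in $[0,1]$ satisfies
\[
E_{\Pb}f\le K(E_{\Qb}f)^{1-\eta}+e^{-cp},\qquad E_{\Qb}f\le K(E_{\Pb}f)^{1-\eta}+e^{-cp}.
\]
\end{lem}

\begin{proof}
Take $j\ge2/\eta$ and put $\mathcal E_t=(\hat F-F)(q_t)$. While the path is in $\Nc_j$, It\^o's formula and \eqref{eq:hj} give
\begin{equation}\label{eq:ito}
\dd\mathcal E_t-R\,\dd t=(\xi-\nabla F)^\top\Gamma_t^{1/2}\dd B_t-\tfrac12\|\Gamma_t^{1/2}(\xi-\nabla F)\|^2\dd t .
\end{equation}

First apply this on $[-1,s]$. The exponential of the integral of the right side, stopped on leaving $\Nc_j$, has mean at most one. Also $\mathcal E_{-1}=0$ by \eqref{eq:ends}. Markov's inequality and Proposition \ref{prp:res} therefore give $\mathcal E_s\le K$ with probability at least $1-\ep/2$.

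Next apply \eqref{eq:ito} on $[s,1]$. Let $\Gc$ be the event that the path stays in $\Nc_j$, and let $\Gc_0$ be the event that it stays at distance at least $\delta_j$ from $\Nc_j^c$. Both drifts are locally bounded, so $\Pb$ and $\Qb$ are equivalent and Girsanov's formula applies \cite[Chapter 7]{lip}. Since $\mathcal E_1=0$,
\[
\frac{\dd\Qb}{\dd\Pb}=e^{-\mathcal E_s}Y\quad\text{on }\Gc,\qquad Y=\exp\Bigl(-\int_s^1R(q_t)\,\dd t\Bigr).
\]
By Proposition \ref{prp:res} and the inequalities of Jensen and Markov, with probability at least $1-\ep/2$ we have $\Pb(\Gc_0^c)\le e^{-cp}$ and $E_{\Pb}[1_{\Gc}Y^{\pm1/\eta}]\le K$.

On the intersection of these two events, $E_{\Pb}[1_{\Gc_0}Y]\ge1/K$ after enlarging $K$. This gives $e^{-\mathcal E_s}\le K$ and $\Qb(\Gc_0)\ge1/K$. Shifting the Brownian path of an element of $\Gc_0$ by a function of Cameron--Martin norm at most $c\sqrt p$ leaves the solution in $\Gc$. So Borell's isoperimetric inequality \cite{bor} gives $\Qb(\Gc^c)\le e^{-cp}$ for large $p$. H\"older's inequality on $\Gc$ now gives both assertions.
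\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:init}}\label{s:main}
Fix $s\in[-1,0]$. Let $\mu=\mu_s$ be the law of $(\lambda,\bt)$ given $\Dc$, and let $P$ be the kernel that draws $\theta$ and then $(\lambda,\bt)$ from their conditional laws. This is the kernel used at time $s$ in Algorithm \ref{algo:init}, and for $s=0$ it is that of Algorithm \ref{algo:main}. It is self-adjoint on $L^2(\mu)$, and $0\le P\le I$.

\begin{lem}\label{lem:exp}
There are $\kappa,c_2>0$ such that, for every $\ep>0$, there is $K$ for which the following holds for all large $p$, with probability at least $1-\ep$. For every set $A$,
\begin{equation}\label{eq:small}
\langle1_A,P1_A\rangle_\mu\le K\mu(A)^{1+\kappa}+e^{-c_2p}.
\end{equation}
If $\mu(A)\le1/2$, then also
\begin{equation}\label{eq:flow}
\langle1_A,P1_{A^c}\rangle_\mu\ge\{\mu(A)-2e^{-c_2p}\}/K .
\end{equation}
\end{lem}

\begin{proof}
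Assume $0<\mu(A)<1$ and let $g(\theta)=\Pr(A\mid\theta)$. Then $\mu(A)=E_{\Pb}g$ and $\langle1_A,P1_A\rangle_\mu=E_{\Pb}g^2$. By (R), the product law of $\beta$ given $\theta$ is sub-Gaussian about its mean, with a constant free of $p$ and $\theta$. Hence
\[
\|\nabla\log g\|^2=d^{-2}\|E[\beta\mid A,\theta]-E[\beta\mid\theta]\|^2\le C\log(1/g).
\]
Put $H(x)=\log E_{\Qb}g^x<0$. Applying \eqref{eq:lsi} to $f=g^{x/2}$ gives $xH'-H\le-Cx^2H'$, that is, $(\log|H|)'\ge1/(x+Cx^2)$. Integration over $[1,2]$ yields
\begin{equation}\label{eq:hyper}
E_{\Qb}g^2\le(E_{\Qb}g)^{1+2\kappa}
\end{equation}
for a constant $\kappa>0$. Choose $\eta$ with $(1+2\kappa)(1-\eta)^2\ge1+\kappa$. Two applications of Lemma \ref{lem:comp} give \eqref{eq:small}.

If $K\mu(A)^\kappa\le1/2$, then \eqref{eq:flow} follows from \eqref{eq:small}. Otherwise $E_{\Pb}g$ and $E_{\Pb}(1-g)$ are bounded below in terms of $K$. By Lemma \ref{lem:comp}, so are $E_{\Qb}g$ and $E_{\Qb}(1-g)$. Then \eqref{eq:hyper} bounds $E_{\Qb}g(1-g)$ below. A last application of Lemma \ref{lem:comp} bounds $E_{\Pb}g(1-g)=\langle1_A,P1_{A^c}\rangle_\mu$ below.
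\end{proof}

The last paragraph is a discrete form of the principle that a weak and a defective Poincar\'e inequality together imply a spectral gap \cite{rw}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the assertion for every fixed $s\in[-1,0]$, on the event of Lemma \ref{lem:exp}.

First we reduce the warmness. Choose $\alpha\in(0,1)$ with $(1-\alpha)(1+\kappa)\ge1+2\alpha$. Let $f$ be a subprobability density with $f\le M\le e^{c_2p/3}$, and put $A=\{Pf>M^{1-\alpha}\}$. Then $\mu(A)\le M^{\alpha-1}$. By \eqref{eq:small} and $P^2\le P$,
\[
\int_APf\,\dd\mu\le\|f\|_2\langle1_A,P1_A\rangle_\mu^{1/2}\le KM^{-\alpha}.
\]
So one sweep replaces the bound $M$ by $M^{1-\alpha}$, once mass at most $KM^{-\alpha}$ is discarded. Fix $M_*\ge2$ and iterate while the bound exceeds $M_*$. The discarded masses sum to at most $KM_*^{-\alpha}$. Hence, after $T_1=\lceil C\log\log(eM)+C\rceil$ sweeps, the chain is within $KM_*^{-\alpha}$ of a law with density $f\le2M_*$.

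Next we use conductance. Put $\iota=2e^{-c_2p}$. The measure $\mu$ has no atoms, and by \eqref{eq:flow} the lazy kernel $P_0=(I+P)/2$ has $\iota$-conductance at least $\Phi=1/(2K)$. Corollary 1.5 of \cite{ls} states that a lazy chain started from a density at most $M'$ is within $M'\{\iota+(1-\Phi^2/2)^T\}$ of stationarity after $T$ steps. Since $0\le P\le P_0$ and these operators commute,
\[
\|P^Tf-1\|_2^2\le\|P_0^Tf-1\|_2^2\le2M_*\|P_0^Tf-1\|_1\le8M_*^2x_T,\qquad x_T=\iota+e^{-\Phi^2T/2}.
\]
Take $M_*=\max(2,x_T^{-1/4})$. Then $\|\nu P^{T_1+T}-\mu\|_{\TV}\le Kx_T^{\alpha/4}$. Finally choose $\rho\in[e^{-\alpha\Phi^2/8},1)$ so close to one that $\rho^{-T_1}\le K\log(eM)$. This gives the stated bound for large $p$, with $c$ free of $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
The second step of Algorithm \ref{algo:init} samples $\mu_{-1}$ exactly. Let $s$ and $t=s+1/N$ be consecutive times. Let $f(\cdot\mid\beta)$ be the normal density of $z_t$ given $(X,z_s,\beta)$, and let $f$ be its average over $\mu_s$. Then $(\dd\mu_s/\dd\mu_t)(\beta')=f(z_t)/f(z_t\mid\beta')$. For independent draws $\beta,\beta'$ from $\mu_s$, Jensen's inequality gives
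\[
E\int\frac{\dd\mu_s}{\dd\mu_t}\dd\mu_s\le E\int\frac{f(z\mid\beta)^2}{f(z\mid\beta')}\dd z
=E\exp\{(\beta-\beta')^\top(\Sigma_t^{-1}-\Sigma_s^{-1})(\beta-\beta')\}.
\]
Given $X$, both $z_s-\beta$ and $z_s-\beta'$ have law $\mathrm N_p(0,\Sigma_s)$, and $\|\Sigma_t^{-1}-\Sigma_s^{-1}\|\le C/N$. So the right side is at most $e^{Cp/N}$ when $N$ is large.

Let $c$ be the constant of Theorem \ref{thm:main}, which is uniform in $s$, and take $N_0\ge4C/c$. By Markov's inequality, w.o.p.\ $\mu_s$ is within $e^{-cp/4}$ of a law bounded by $e^{cp}\mu_t$. Apply Theorem \ref{thm:main} at each of the $N$ times, with $\ep/(2N)$ in place of $\ep$. Markov kernels contract total variation, so the errors add.
\end{proof}

\section{Proof of Theorem \ref{thm:slow}}
Let $\eta>0$ be a small constant, $\tau=\eta^{-8}$, and $\lambda_k\sim\mathrm{Bernoulli}(\alpha)$ with $\alpha=(1-\eta)/\lim(p/n)$. Let $A_T$ be the support of $\lambda$ after $T$ sweeps of the stationary chain, and let $\pi(A)$ be the prior probability of a support $A$. Constants $C$ do not depend on $\eta$.

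\emph{Step 1: the chain takes short steps.} Given $X$, the vector $\theta-\beta$ is $\mathrm N_p(0,dI)$ and independent of $(\lambda,\bt)$. So the events $k\in A_0\triangle A_1$ are independent. Each has probability at most twice the error probability of the test $1(|\theta_k|>\sqrt\tau)$, which is at most $C\tau^{-1/2}=C\eta^4$. Hence $|A_0\triangle A_1|\le\eta^2p$ w.o.p.

\emph{Step 2: there is a barrier.} W.o.p.\ $|A_0|\le(1-\eta/2)n$. Fix $A$ satisfying this bound, and $A'$ with $k=|A\triangle A'|\in[\eta^2p,2\eta^2p]$. Given the data, the probability that $A_0=A$ and $A_T=A'$ is at most $\{\mu(A)\mu(A')\}^{1/2}$. Therefore
\[
\Pr(A_0=A,A_T=A')\le\{\pi(A)\pi(A')\}^{1/2}E\int\{p(y\mid X,A)\,p(y\mid X,A')\}^{1/2}\dd y .
\]
The integral can only increase if $y$ is projected onto the orthogonal complement of the columns in $A\cap A'$. This space has dimension $n'\ge\eta n/2$. Except with probability $2e^{-n'/32}$, the $k$ remaining projected columns have singular values between $\frac12\sqrt{n'/n}$ and $2$. For centered normal laws with covariances $\Sigma$ and $\Sigma'$, the integral equals $|\Sigma|^{1/4}|\Sigma'|^{1/4}|(\Sigma+\Sigma')/2|^{-1/2}$. Here this is at most
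\[
(1+4\tau^2)^{k/4}(\tau^2\eta/16)^{-k/2}\le(C\eta^{7/2})^k .
\]
There are at most $(e/\eta^2)^k$ choices of $A'$, and $\pi(A')\le C^k\pi(A)$. Summing over $A$, $A'$ and $k$ gives the bound $\sum_k(C/\eta^2)^k(\eta^{7k/2}+e^{-\eta n/64})$, which is exponentially small if $\eta$ is small. By Step 1 and a union bound, w.o.p.\ $|A_0\triangle A_T|\le\eta^2p$ for all $T\le e^{cp}$.

\emph{Step 3: the support is uncertain.} The normal law maximizes entropy for a given covariance, so the mutual information satisfies
\[
2\,\mathrm I(\lambda;y\mid X)\le E\log|I+\alpha\tau^2XX^\top|-E\log|I+\tau^2X_{A_0}^\top X_{A_0}| .
\]
For an $i\times j$ standard normal matrix $Y$ with $i\le j$, Bartlett's decomposition gives $E\log|YY^\top|=\log\{j!/(j-i)!\}+O(\log j)$. Also $E\tr(XX^\top)^{-1}\le Cp$. So the first term is at most
\[
n\log\tau^2+\log\frac{p!}{(p-n)!\,n^n}+Cp/\tau^2+o(p),
\]
and the second is at least $(1-\eta)n\log\tau^2+\log(n!/n^n)-o(p)$. Let $\mathsf h$ be the binary entropy. The difference of the two terms is at most $p\,\mathsf h(1/\gamma)+Cp\eta\log(1/\eta)+o(p)$.

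The entropy of $\lambda$ is $p\,\mathsf h(\alpha)$. So for small $\eta$, the conditional entropies of the $\lambda_k$ given the data sum to at least $p\,\mathsf h(1/\gamma)/3$. Since $\mathsf h(x)\le2\sqrt{x(1-x)}$,
\[
\frac1p\sum_kE\Var(\lambda_k\mid X,y)\ge c_0=\{\mathsf h(1/\gamma)/6\}^2 .
\]
Take $\eta^2<c_0/2$. By Step 2, for $T\le e^{cp}$ the lag-$T$ autocovariances of the $\lambda_k$ given the data have expected average at least $c_0/2$. Let $\nu_k$ have density $1+\lambda_k-E_\mu\lambda_k\le2$ with respect to $\mu$. The $k$th autocovariance equals $\nu_kP^T(\lambda_k=1)-\mu(\lambda_k=1)$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:full}}\label{s:full}
Let $\Dc=(X,y)$, $\vartheta=(\log\tau,\log\sigma)$ and $\hat\vartheta=(\log\hat\tau,\log\hat\sigma)$.

\begin{lem}\label{lem:tight}
The sequence $\sqrt p(\vartheta-\hat\vartheta)$ is tight. Its conditional law given $(\Dc,\tilde\lambda)$ is within $o_P(1)$, in total variation, of a normal law with a tight random mean and a fixed nonsingular covariance.
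\end{lem}

\begin{proof}
We have $\hat\sigma/\sigma=1+O_P(p^{-1/2})$, and $\hat\sigma$ is independent of $z_0$ given $(X,\vartheta)$. Given $(X,\vartheta,\hat\sigma)$, the average in the definition of $\hat\tau$ has mean
\[
\varphi(\tau\sigma/\hat\sigma)\,\frac1p\sum_k\exp\{(1-\sigma^2/\hat\sigma^2)(W^{-1})_{kk}/2\}=\varphi(\tau)+O_P(p^{-1/2}).
\]
Its variance is $O_P(1/p)$, by the Efron--Stein inequality in $\beta$ and the Gaussian Poincar\'e inequality in the errors. Since $\varphi'(\tau)<0$, tightness follows.

Given $(\Dc,\tilde\lambda)$, the parameters $\tau$ and $\sigma$ are independent. The variable $\sigma^2$ is inverse gamma with shape $n/2+a'$, so $\sqrt p\log\sigma$, suitably centered, is asymptotically normal in total variation. The law of $\log\tau$ is the posterior in the i.i.d.\ location model for the $\log|\tilde\lambda_k|$. By (S), the Bernstein--von Mises theorem \cite[Theorem 10.1]{vdv} applies, with tests based on the empirical distribution function. The means are tight by the first assertion.
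\end{proof}

\begin{proof}[Proof of part (i)]
We have $\bar P=P_1P_2P_3$, where the factors are the conditional expectations given $(\theta,\vartheta)$, $(\lambda,\bt)$ and $\tilde\lambda$, each together with $\Dc$. Indeed, the draws omitted from the second step are never used, and the last two steps resample everything given $\tilde\lambda$. By the Cauchy--Schwarz inequality, it suffices to show that $E\Var(\bar P^Tf\mid\Dc)\to0$ along any sequence with $p\to\infty$ and $T\to\infty$, where $|f|\le1$ may depend on $p$ and $\Dc$.

Let $\|\cdot\|$ be the $L^2$ norm of the joint law. There is $j<T$ with $\|\bar P^jf\|^2-\|\bar P^{j+1}f\|^2\le1/T$. Put $h=P_3\bar P^jf$, a function of $(\Dc,\tilde\lambda)$. Then $\|h-P_1P_2h\|^2\le2/T$, so $E\Var(h\mid\Dc,\vartheta,\theta)\to0$.

Given $\vartheta$, we are in the setting of Theorem \ref{thm:main}. For every $i$ we have $\|h-P^ih\|^2\le iE\Var(h\mid\Dc,\vartheta,\theta)$. Theorem \ref{thm:main} with $M=2$ and dominated convergence in $\vartheta$ show that $E\Var(P^ih\mid\Dc,\vartheta)\to0$ as $p\to\infty$ and then $i\to\infty$. Hence $\bar h=E[h\mid\Dc,\vartheta]$ satisfies $\|h-\bar h\|\to0$.

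Let $\tilde\lambda$ and $\tilde\lambda'$ be independent posterior draws, with values $h$ and $h'$. Let $o$ be one minus the total variation distance between the two conditional laws of $\vartheta$. By Lemma \ref{lem:tight}, $1/o$ is bounded in probability. Integrating $(h-h')^2\le2(h-\bar h)^2+2(h'-\bar h)^2$ over the common part of the two laws gives $E[o(h-h')^2]\le4\|h-\bar h\|^2\to0$. So $h-h'\to0$ in probability. Therefore $E\Var(\bar P^Tf\mid\Dc)\le E\Var(h\mid\Dc)\to0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\tilde\vartheta$ be the initial value of $\vartheta$. We claim that the law of $(\Dc,\tilde\vartheta)$ is contiguous to that of $(\Dc,\vartheta)$. Let $\pi$ be the prior density of $\vartheta$, let $\Pr_\vartheta$ be the law of $\Dc$ given $\vartheta$, and let $A$ be a set with sections $A_\vartheta$. The density of $\tilde\vartheta$ given $\Dc$ is at most $p$, so for every $C$
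\[
\Pr\{(\Dc,\tilde\vartheta)\in A\}\le\Pr(\sqrt p\|\tilde\vartheta-\vartheta\|>C)+\int_{\|x\|\le C}\int\pi(\vartheta-x/\sqrt p)\,{\Pr}_{\vartheta-x/\sqrt p}(A_\vartheta)\,\dd\vartheta\,\dd x .
\]
The data are a function of $X$, $\tilde\lambda$, $\bt$ and the errors. The last three are i.i.d.\ samples from scale families with finite Fisher information. Hence $\Pr_{\vartheta-x/\sqrt p}$ is contiguous to $\Pr_\vartheta$ \cite[Chapters 6 and 7]{vdv}. If $\Pr\{(\Dc,\vartheta)\in A\}\to0$, the double integral therefore tends to zero, by dominated convergence along subsequences and continuity of translation in $L^1$. The claim now follows from Lemma \ref{lem:tight}.

Let $\nu^*$ be the law obtained by drawing $\tilde\vartheta$ and then the other variables from their exact conditional posterior. By contiguity there is $M$ such that, for large $p$, $\nu^*$ is within expected distance $\ep/3$ of a law bounded by $M\bar\mu$.

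By Theorem \ref{thm:init} and dominated convergence, the expected error of Algorithm \ref{algo:init} at $\vartheta$ tends to zero as $p$, then $K$, then $N$ tend to infinity. By contiguity the same holds at $\tilde\vartheta$. So $\limsup_pE\|\nu_{N,K}-\nu^*\|_{\TV}\le\ep/3$ for suitable $N$ and $K$. Part (i), with $\ep/3$ in place of $\ep$, completes the proof.
\end{proof}

\end{document}
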